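\documentclass{amsart}
\usepackage{geometry,amsfonts,amsmath,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\conv}{conv}
\def\va{\mathbf{a}}\def\vb{\mathbf{b}}\def\vc{\mathbf{c}}\def\ve{\mathbf{e}}
\def\vg{\mathbf{g}}\def\vn{\mathbf{n}}\def\vu{\mathbf{u}}\def\vv{\mathbf{v}}
\def\vw{\mathbf{w}}\def\vx{\mathbf{x}}

\title[QRK under Scheduled and Adaptive Corruption]{Quantile Randomized Kaczmarz under Scheduled and Adaptive Time-Varying Corruption}
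\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quantile randomized Kaczmarz (QRK) method converges even when a small set of measurements is corrupted afresh in every iteration. We ask how much it matters \emph{when} those corruptions must be chosen. For tall Gaussian systems in $n$ unknowns, we determine the asymptotic worst-case rate of QRK against an adversary who sees the iterate once every $T$ iterations. The rate is the value of a control problem in the plane, and the transition occurs at $T\asymp n$. If $T=o(n)$, corrupting $6\%$ of the equations makes QRK diverge for every admissible quantile. If the corruptions are scheduled in advance, even with full knowledge of the system and the starting point, QRK with quantile $3/4$ tolerates $12.5\%$. This includes worst-case static corruption, and it is beyond the reach of any analysis that treats one iteration at a time.
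\end{abstract}

\maketitle

\section{Introduction}

When a large linear system is read repeatedly from unreliable storage, different reads may contain different errors. Coria, Haddock and Pacheco~\cite{CHP} modeled this by letting the corruption change in every iteration, and proved that the quantile randomized Kaczmarz (QRK) method still converges. In their experiments, moving the corruption made almost no difference.

A time-varying model raises a question with no static counterpart: what does the source of the corruption know when it acts? The proof in~\cite{CHP} conditions on the current iterate. It therefore treats an adversary who watches the solver exactly like one who wrote down all of the corruptions beforehand. We show that these adversaries have very different strength, and we determine the worst-case rate for both and for those in between.

The difference comes from the random choice of rows. After a number of iterations proportional to the dimension, a constant fraction of the error consists of accumulated random steps. A corruption chosen earlier cannot be aligned with this part of the error.

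\subsection{Problem set-up}\label{sec:setup}

Let $A\in\R^{m\times n}$ have unit rows $\va_i$, and let $\vb=A\vx^*$. The step from $\vx^{(k)}$ to $\vx^{(k+1)}$ uses the measurements
\[
\vb^{(k)}=\vb+\vn^{(k)}+\vc^{(k)},\qquad \|\vn^{(k)}\|_\infty\le n_{\max},\qquad |\operatorname{supp}\vc^{(k)}|\le\beta m .
\]
The noise $\vn^{(k)}$ may depend arbitrarily on the past. The corruption $\vc^{(k)}$ is chosen by an \emph{adversary with period} $T\in\{1,2,\dots,\infty\}$. This adversary knows $A$, $\vx^*$ and $\vx^{(0)}$. At each time $k=0,T,2T,\dots$ it sees the history up to $\vx^{(k)}$, and it then commits to the positions and values of $\vc^{(k)},\dots,\vc^{(k+T-1)}$.

We call the case $T=1$ \emph{adaptive} and the case $T=\infty$ \emph{scheduled}. Static corruption is a special case of scheduled corruption. We take adversaries to be deterministic, since private randomness can be conditioned on.

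\subsection{Organization}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:notation} and~\ref{sec:qrk} fix the notation and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:theory} proves the formula for the rate, Section~\ref{sec:numbers} proves the explicit corruption levels, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Related work}\label{sec:related}

Haddock, Needell, Rebrova and Swartworth~\cite{HNRS} introduced QRK as a robust form of the randomized Kaczmarz method~\cite{SV}. They proved linear convergence on random matrices for sufficiently small $\beta$. Steinerberger~\cite{St} gave a deterministic condition which, under a random matrix heuristic, allows $\beta\approx0.0056$ on tall Gaussian systems. Error horizons under noise are studied in~\cite{JN,BM,CHP,SR}, and subsampled quantiles in~\cite{CCMW}.

The largest explicit levels we know are those of Battaglia, Cai, Chen, Ma, Needell and Wu~\cite{BCC}, for streaming systems in which the corrupted \emph{positions are random}. They reach $\beta\approx0.069$ when the values are adversarial, and $\beta\approx0.32$ when the values are also independent of the rows. Our scheduled adversary chooses both positions and values as arbitrary functions of $A$, so neither result covers it. The analyses in~\cite{HNRS,St,CHP,BCC} all rest on a contraction estimate for a single iteration.

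Low-dimensional limits of stochastic gradient methods go back to Saad and Solla~\cite{SS}; see~\cite{BGJ} for a general theory. There the data model supplies finitely many statistics whose evolution closes. An arbitrary corruption schedule supplies none, and finding a substitute is our main task. We borrow the use of differential inclusions from stochastic approximation~\cite{BHS}, the relaxation argument of Filippov and Wa\.zewski~\cite{AC}, and the reduction of growth rates to an angle variable~\cite{CK}. Our comparison of two independent runs is in the spirit of the second moment argument of Diaconis and Freedman~\cite{DF}.

\subsection{Notation and assumptions}\label{sec:notation}

We fix $0<\beta<q<1-\beta$ and let $n\to\infty$. We write $\vg_i=\sqrt n\,\va_i$ and $\avg_i=\frac1m\sum_{i=1}^m$. The letter $K$ denotes constants independent of $n$, the iteration, the starting point and the adversary. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$. We let $\zeta_\alpha$ be the $\alpha$-quantile of $|G|$, and set
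\[
\kappa(Q)=\E[G^2;|G|\le Q]=2\Phi(Q)-1-2Q\phi(Q).
\]

\begin{assumption}\label{ass}
The matrices $A=A_n$ satisfy
\begin{enumerate}[label=(\roman*)]
\item $\avg_i\ip{\vg_i}{\vv}^2\le2\|\vv\|^2$ for all $\vv$, when $n$ is large;
\item $\sup_{\|\vv\|\le r}\big|\avg_j e^{\ii\ip{\vg_j}{\vv}}-e^{-\|\vv\|^2/2}\big|\to0$ for every $r$.
\end{enumerate}
\end{assumption}

This holds almost surely for row-normalized Gaussian matrices with $m/n\to\infty$. Part (i) is the standard singular value bound~\cite[Theorem 4.6.1]{Ver}. For (ii), symmetrization and contraction bound the expected uniform deviation from the mean by $O(r\sqrt{n/m})$. The bounded differences inequality makes the convergence almost sure, and $\ip{\vg_1}{\vv}$ is asymptotically normal. From now on $A$ is deterministic.

The rate will be described by two numbers. Informally, $U$ is the squared length of the part of the error that the adversary can predict, and $S$ is the squared length of the rest.

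\begin{definition}\label{def:F}
Let $z=(U,S)\in[0,\infty)^2$. A law of $(X,Z,C,\chi)$ on $\R^2\times[-\infty,\infty]\times\{0,1\}$ is \emph{admissible at $z$} if, with $R=X+Z-C$,
\begin{enumerate}[label=(A\arabic*)]
\item $X\sim\mathcal N(0,U)$, $Z\sim\mathcal N(0,S)$, and $Z$ is independent of $(X,C)$;
\item $\PP(C\ne0)\le\beta$;
\item $\E\chi=q$, and for some finite $Q\ge0$ we have $|R|\le Q$ on $\{\chi=1\}$ and $|R|\ge Q$ on $\{\chi=0\}$.
\end{enumerate}
Let $\psi=R$ on $\{\chi=1\}$ and $\psi=0$ otherwise. The \emph{velocity} of the law is
\[
f=(f_1,f_2)=\big(-2\E\psi X,\ \E\psi^2-2\E\psi Z\big),
\]
and $F(z)$ is the convex hull of the velocities admissible at $z$. A \emph{trajectory} is an absolutely continuous curve in $[0,\infty)^2$ with $z(0)=(1,0)$ and $\dot z\in F(z)$ almost everywhere. We define
\begin{align*}
\Lambda(0)&=\max\{f_1+f_2: f\in F(1,0)\},\\
\Lambda(\tau)&=\sup\big\{\tau^{-1}\log\big(U(\tau)+S(\tau)\big):(U,S)\text{ is a trajectory}\big\}\qquad(0<\tau<\infty),\\
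\Lambda(\infty)&=\max\{\gamma\in\R:\gamma z\in F(z)\text{ for some }z\ne0\}.
\end{align*}
\end{definition}

The maxima exist by Lemma~\ref{lem:closed}. Each $\Lambda(\tau)$ depends only on $q$ and $\beta$, and is nondecreasing in $\beta$.

\subsection{Quantile randomized Kaczmarz}\label{sec:qrk}

Let $B_k$ consist of the $\lfloor qm\rfloor$ rows with the smallest residuals $|\ip{\va_i}{\vx^{(k)}}-b_i^{(k)}|$, with ties broken by any rule. QRK samples a row $i$ and, if $i\in B_k$, sets
\[
\vx^{(k+1)}=\vx^{(k)}-\big(\ip{\va_i}{\vx^{(k)}}-b^{(k)}_i\big)\va_i .
\]
Otherwise the iterate is unchanged. As in~\cite{CHP}, we treat two implementations together. The first~\cite{HNRS} samples uniformly from all rows, and for it we set $h=1/n$. The second~\cite{St} samples uniformly from $B_k$, and for it we set $h=m/(n\lfloor qm\rfloor)$. In both, each row of $B_k$ is used with probability $nh/m$, and $h\asymp1/n$.

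\subsection{Main contributions}\label{sec:main}

Our first result identifies $\Lambda$ as the exact worst-case rate.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $T=T_n$ satisfy $Th\to\tau\in[0,\infty]$.
\begin{enumerate}[label=(\alph*)]
\item For every nonzero $\gamma>\Lambda(\tau)$ there is $K$ such that, for all large $n$, every $\vx^{(0)}$, every adversary with period $T$ and every $k$,
\begin{equation}\label{eq:main}
\E\|\vx^{(k)}-\vx^*\|^2\le Ke^{\gamma kh}\|\vx^{(0)}-\vx^*\|^2+K\max\{1,e^{\gamma kh}\}\,n\,n_{\max}^2 .
\end{equation}
\item If $\gamma<\Lambda(\tau)$, no such $K$ exists, even without noise. If moreover $\tau<\infty$, then for all large $n$ and every $\vx^{(0)}\ne\vx^*$, some adversary with period $T$ achieves, without noise,
\[
\liminf_{k\to\infty}\frac1{kh}\log\|\vx^{(k)}-\vx^*\|^2\ge\gamma\qquad\text{almost surely.}
\]
\item $\Lambda(\tau)\to\Lambda(0)$ as $\tau\to0$, and $\Lambda(\tau)\to\Lambda(\infty)$ as $\tau\to\infty$.
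\end{enumerate}
\end{theorem}

Thus every period $T=o(n)$ is as harmful as full adaptivity, and every period $T\gg n$ is as harmless as a schedule. Our second result shows that these two cases are far apart.

\begin{theorem}\label{thm:numbers}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\beta\ge0.06$, then $\Lambda(0)>0$ for every $q\in(\beta,1-\beta)$. For $q=3/4$ it suffices that $\beta\ge0.04$.
\item If $q=3/4$ and $\beta\le1/8$, then $\Lambda(\infty)<0$.
\end{enumerate}
\end{theorem}

The two theorems immediately give the following.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, $q=3/4$ and $0.04\le\beta\le0.125$. There are $0<\tau_1<\tau_2<\infty$ with the following property for large $n$, when $Th\to\tau$. If $\tau\le\tau_1$, an adversary with period $T$ can make QRK diverge exponentially, almost surely. If $\tau\ge\tau_2$, then for some $c>0$ and every adversary with period $T$,
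\[
\E\|\vx^{(k)}-\vx^*\|^2\le Ke^{-ck/n}\|\vx^{(0)}-\vx^*\|^2+Kn\,n_{\max}^2 .
\]
In particular, this bound holds for every static or scheduled corruption of at most $m/8$ equations.
\end{corollary}

\begin{remark}
A one-iteration contraction estimate that holds for all iterates and all corruption vectors also applies to $T=1$. By Theorem~\ref{thm:numbers}(a), no such estimate can reach $\beta=0.06$ on these systems. The level $1/8$ therefore cannot be obtained by sharpening the constants in~\cite{HNRS,St,CHP}.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

After some preliminary estimates, we show that QRK under any schedule approximately follows a trajectory (Section~\ref{sec:upper}). We then show that schedules can realize the growth of any trajectory (Section~\ref{sec:lower}). Section~\ref{sec:proof} completes the proof of Theorem~\ref{thm:main}.

\subsection{Preliminary estimates}

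Put $\ve_k=\vx^{(k)}-\vx^*$, $\eta=\sqrt n\,n_{\max}$ and $N_k=\|\ve_k\|^2+\eta^2$. In iteration $k$ let
\[
C_i=\sqrt n\,c_i^{(k)},\qquad \chi_i=\mathbf 1\{i\in B_k\},\qquad \psi_i=\chi_i\sqrt n\,\big(\ip{\va_i}{\vx^{(k)}}-b_i^{(k)}\big).
\]
Write $\Delta$ for a forward difference in $k$, and $\E_k$ for the expectation over the row sampled in iteration $k$. Using row $i$ gives $\Delta\ve_k=-\psi_i\vg_i/n$. Hence, for every orthogonal projection $P$,
\begin{equation}\label{eq:drift}
\E_k\Delta\ve_k=-h\avg_i\psi_i\vg_i,\qquad
\E_k\Delta\|P\ve_k\|^2=h\avg_i\big(\psi_i^2\|P\va_i\|^2-2\psi_i\ip{\vg_i}{P\ve_k}\big).
\end{equation}

\begin{lemma}\label{lem:step}
For every adversary, $\max_i\psi_i^2\le KN_k$, and
\begin{gather*}
\|\Delta\ve_k\|^2\le KhN_k,\qquad \|\E_k\Delta\ve_k\|^2\le Kh^2N_k,\\
\big|\E_k\Delta\|P\ve_k\|^2\big|\le KhN_k,\qquad \E_k\big(\Delta\|P\ve_k\|^2\big)^2\le Kh^2N_k^2 .
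\end{gather*}
Consequently $e^{-Kkh}N_k$ and $e^{-Kkh}N_k^2$ are supermartingales for a suitable $K$.
\end{lemma}

\begin{proof}
The first bound is the usual quantile estimate~\cite{St,CHP}. At least $(1-q-\beta)m$ uncorrupted rows lie outside $B_k$, and each has $|\ip{\vg_j}{\ve_k}|\ge\max_i|\psi_i|-\eta$. Assumption~\ref{ass}(i) then gives $\max_i|\psi_i|\le\eta+K\|\ve_k\|$. The other bounds follow from the update formula, Assumption~\ref{ass}(i) and the Cauchy--Schwarz inequality.
\end{proof}

For an admissible law, $X+Z\sim\mathcal N(0,U+S)$, and $R=X+Z$ outside an event of probability at most $\beta$. When $z\neq0$, this gives
\begin{equation}\label{eq:Q}
\zeta_{q-\beta}\le\frac{Q}{\sqrt{U+S}}\le\zeta_{q+\beta},\qquad \E\psi^2\ge\kappa(\zeta_{q-\beta})\,(U+S).
\end{equation}
It follows that all $f\in F(z)$ satisfy
\begin{equation}\label{eq:Fbounds}
|f|\le K(U+S),\qquad |f_1|\le K\sqrt{U(U+S)},\qquad f_2>0\ \text{ if $S/(U+S)$ is small enough}.
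\end{equation}
Also $F(\lambda z)=\lambda F(z)$ for $\lambda>0$. Taking $C=0$ gives the velocity $\kappa_0(-2U,U-S)$, where $\kappa_0=\kappa(\zeta_q)$. The resulting \emph{clean trajectory} has $U+S=e^{-\kappa_0t}$ and $S/(U+S)=1-e^{-\kappa_0t}$.

\begin{lemma}\label{lem:closed}
Let $\mu_j$ be laws of $(X,Z,C,\chi)$ that satisfy (A2), with $\E(X^2+Z^2)$ bounded and $\E\chi\to q$. Suppose that $|R|\le Q_j+\delta_j$ on $\{\chi=1\}$ and $|R|\ge Q_j-\delta_j$ on $\{\chi=0\}$, where $Q_j\geq0$ is bounded and $\delta_j\to0$. Then $(\mu_j)$ is tight. Every subsequential weak limit satisfies (A2) and (A3), and the velocities converge along that subsequence. In particular, $F$ has compact values and a closed graph.
\end{lemma}

\begin{proof}
Tightness is clear, and we may assume $Q_j\to Q$. The map $R$ is continuous into $[-\infty,\infty]$. So the sets $\{C\ne0\}$, $\{\chi=1,|R|>Q+\epsilon\}$ and $\{\chi=0,|R|<Q-\epsilon\}$ are open, and the portmanteau theorem gives (A2) and (A3). Under all of these laws, $\psi$ agrees with one bounded continuous function, and $X$ and $Z$ are uniformly integrable. Hence the velocities converge. The last assertion follows from~\eqref{eq:Q}, Carath\'eodory's theorem, and the stability of (A1) under weak limits.
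\end{proof}

The same proof gives convergence of $\E\psi G$ when a further variable $G$ of bounded second moment is carried along.

\subsection{Every schedule follows a trajectory}\label{sec:upper}

In this subsection $k_nh\to\tau\in(0,\infty)$, $\|\ve_0\|=1$, $\eta\to0$, and the vectors $\vc^{(k)}$ are deterministic. All estimates are uniform in $k\le k_n$. We first construct a small subspace that contains the predictable part of the error. Only the analysis uses this subspace.

\begin{lemma}\label{lem:V}
There is a deterministic subspace $V\ni\ve_0$ of dimension $O(n^{1/2})$ with the following property. Write $\ve_k=\vu_k+\vw_k$ with $\vu_k\in V$ and $\vw_k\perp V$. If $\vw_k'$ is an independent copy of $\vw_k$, then $\E\ip{\vw_k}{\vw_k'}^2=O(n^{-1/4})$.
\end{lemma}

\begin{proof}
Consider the $O(n^{1/4})$ multiples $l$ of $\lceil n^{3/4}\rceil$ in $[0,k_n]$. Each matrix $\E\ve_l\ve_l^\top$ has bounded trace, so it has $O(n^{1/4})$ eigenvalues above $n^{-1/4}$. Let $V$ be spanned by all of the corresponding eigenvectors. The choice $l=0$ shows that $\ve_0\in V$.

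Given $k$, let $l\le k$ be the nearest such multiple. Splitting the increments into drift and martingale parts, Lemma~\ref{lem:step} gives
\[
\E\|\ve_k-\ve_l\|^2\le K\big((k-l)^2h^2+(k-l)h\big)=O(n^{-1/4}).
\]
Hence $\E\ip{\ve_k}{\vv}^2=O(n^{-1/4})$ for every unit vector $\vv\perp V$. That is, $\|\E\vw_k\vw_k^\top\|=O(n^{-1/4})$. Now condition on $\vw_k'$.
\end{proof}

Set $X_i=\ip{\vg_i}{\vu_k}$ and $Z_i=\ip{\vg_i}{\vw_k}$. The next lemma shows that, across the rows, $Z_i$ is nearly independent of $(X_i,C_i)$. It is the only place where the upper bound uses that the corruption is scheduled.

\begin{lemma}\label{lem:decouple}
For all real $s,s'$ and every bounded real function $\varphi$,
\[
\E\Big|\avg_j\varphi(C_j)\,e^{\ii sX_j}\big(e^{\ii s'Z_j}-e^{-s'^2\|\vw_k\|^2/2}\big)\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Assume $|\varphi|\le1$ and drop the index $k$. Write the average as $D=\avg_j\varphi(C_j)H_j$, and choose a random $\omega$ of modulus one with $\omega D=|D|$. Let $\omega',H_j',\vu',\vw'$ come from an independent run. Since the $C_j$ are deterministic,
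\[
(\E|D|)^2=\Big|\avg_j\varphi(C_j)\,\E[\omega H_j]\Big|^2\le\avg_j\big|\E[\omega H_j]\big|^2
=\E\Big[\omega\overline{\omega'}\avg_jH_j\overline{H_j'}\Big]\le\E\Big|\avg_jH_j\overline{H_j'}\Big| .
\]
Expanding $H_j\overline{H_j'}$ produces four averages of the kind in Assumption~\ref{ass}(ii). Since $\vu-\vu'$ is orthogonal to $\vw$ and $\vw'$,
\[
\avg_jH_j\overline{H_j'}=e^{-s^2\|\vu-\vu'\|^2/2}\Big(e^{-s'^2\|\vw-\vw'\|^2/2}-e^{-s'^2(\|\vw\|^2+\|\vw'\|^2)/2}\Big)+o(1),
\]
uniformly while the four vectors are bounded. Their norms are tight, and $|H_j|\le2$. The main term has modulus at most $s'^2|\ip{\vw}{\vw'}|$, so Lemma~\ref{lem:V} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
Under the assumptions of this subsection, $\limsup_n\E\|\ve_{k_n}\|^2\le e^{\tau\Lambda(\tau)}$.
\end{proposition}

\begin{proof}
Let $z_k=(\|\vu_k\|^2,\|\vw_k\|^2)$, so that $z_0=(1,0)$. Let $\mu_k$ be the empirical law of $(X_i,Z_i,C_i,\chi_i)$ over the rows, and let $f^{(k)}$ be its velocity. Noise changes each scaled residual by at most $\eta$. If $P$ projects onto $V$, then $\avg_i\|P\va_i\|^2\le2\dim V/n\to0$. So~\eqref{eq:drift} gives $\E_k\Delta z_k=h\big(f^{(k)}+o(1)(1+N_k)\big)$. By Lemma~\ref{lem:step} and Doob's inequality,
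\begin{equation}\label{eq:mart}
\max_{k\le k_n}\Big|z_k-z_0-h\sum_{l<k}f^{(l)}\Big|\to0\quad\text{in probability.}
\end{equation}
Enumerate the triples $(\varphi,s,s')$ with $s,s'$ rational and $\varphi$ in a countable dense subset of the unit ball of $C([-\infty,\infty])$. Let $D_k$ be the sum over $r\ge1$ of $2^{-r}$ times the modulus in Lemma~\ref{lem:decouple} for the $r$th triple. Then
\begin{equation}\label{eq:defect}
h\sum_{k<k_n}D_k\to0\quad\text{in probability.}
\end{equation}

Suppose that, for some $\epsilon,\alpha>0$ and infinitely many $n$, the event $\|\ve_{k_n}\|^2>e^{\tau\Lambda(\tau)}+\epsilon$ has probability at least $\alpha$. The maximal inequality for supermartingales gives $M$ with $\PP(\max_{k\le k_n}N_k>M)\le\alpha/2$. For each large such $n$ we can therefore pick one outcome in the event, so that $\max_kN_k\le M$ and the quantities in~\eqref{eq:mart} and~\eqref{eq:defect} tend to zero along the chosen outcomes.

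These outcomes are deterministic paths with bounded $f^{(k)}$. Pass to a subsequence along which $z_{\lfloor t/h\rfloor}$ converges locally uniformly on $[0,\tau)$ to a Lipschitz curve $z(t)$, $f^{(\lfloor t/h\rfloor)}$ converges weakly to $\dot z$, and $D_{\lfloor t/h\rfloor}\to0$ for almost every $t$. Fix such a $t$. Every weak limit point of $\mu_{\lfloor t/h\rfloor}$ satisfies (A2) and (A3) by Lemma~\ref{lem:closed}. It has $X\sim\mathcal N(0,U(t))$ by Assumption~\ref{ass}(ii). It also satisfies
\[
\E\big[\varphi(C)e^{\ii sX}e^{\ii s'Z}\big]=\E\big[\varphi(C)e^{\ii sX}\big]e^{-s'^2S(t)/2}
\]
for all of our triples, which gives the rest of (A1). Thus the distance from $f^{(\lfloor t/h\rfloor)}$ to the compact convex set $F(z(t))$ tends to zero. By Mazur's lemma, $\dot z\in F(z)$ almost everywhere. So $z$ extends to a trajectory with $U(\tau)+S(\tau)\ge e^{\tau\Lambda(\tau)}+\epsilon$, a contradiction.

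This proves the bound in probability. It holds in expectation because $\E N_{k_n}^2$ is bounded.
\end{proof}

\subsection{Schedules realize every trajectory}\label{sec:lower}

Let $\mathcal M$ be the weakly compact set of laws $\nu$ of $(G,C)$ with $G\sim\mathcal N(0,1)$ and $\PP(C\ne0)\le\beta$. Given $u\in\R$ and $S>0$, put $X=uG$ and add an independent $Z\sim\mathcal N(0,S)$. The finite part of $R$ then has a positive density, so (A3) determines $Q$ and $\chi$. Define
\[
W(u,S,\nu)=\big(-\E\psi G,\ \E\psi^2-2\E\psi Z\big).
\]
The velocity of this law at $(u^2,S)$ is $(2uW_1,W_2)$.

The field $W$ is continuous, by Lemma~\ref{lem:closed}. It is also locally Lipschitz in $(u,S)$, uniformly in $\nu$. Indeed, after integrating over $Z$, the quantities $\PP(|R|\le Q)$, $\E\psi G$, $\E\psi^2$ and $\E\psi Z$ have derivatives in $(u,S,Q)$ that are locally bounded uniformly in $\nu$. The event $\{C=0\}$ makes $\partial_Q\PP(|R|\le Q)$ locally bounded below, so the implicit function theorem applies to $Q$.

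Call $\nu$ \emph{simple} if $C=\mathsf c(G)$ for a real step function $\mathsf c$ with $\PP(\mathsf c(G)\ne0)<\beta$. Simple laws are dense in $\mathcal M$. To see this, round $C$ to finitely many real values and slightly shrink the event $\{C\ne0\}$. Then cut each cell of a fine partition of the $G$-axis into subintervals whose probabilities match the conditional law of $C$ on that cell.

\begin{proposition}\label{prop:lower}
Let $k_nh\to\tau\in(0,\infty)$, $\epsilon>0$ and $n_{\max}=0$. For every $\ve_0\ne0$ there is a schedule such that, with probability tending to one uniformly in $\ve_0$,
\[
\log\big(\|\ve_{k_n}\|^2/\|\ve_0\|^2\big)\ge\tau\Lambda(\tau)-\epsilon .
\]
\end{proposition}

\begin{proof}
By scaling, let $\|\ve_0\|=1$. Take a trajectory $z$ with $\log(U(\tau)+S(\tau))>\tau\Lambda(\tau)-\epsilon/2$. By~\eqref{eq:Fbounds}, $S(t)>0$ for $t>0$.

We may assume that $z$ is clean on some interval $[0,t_0]$ with $t_0>0$. Indeed, the clean trajectory meets the ray through $z(t_1)$ at some time $t_0$ and point $\lambda z(t_1)$, where $t_0\to0$ and $\lambda\to1$ as $t_1\to0$. From there we follow $\lambda z(t_1+\cdot)$, and then the clean velocity if time remains. For small $t_1$ this preserves the strict inequality at time $\tau$.

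By~\eqref{eq:Fbounds}, the curve $y=(\sqrt U,S)$ is Lipschitz. It satisfies $\dot y\in\conv W(y,\mathcal M)$ almost everywhere on $[t_0,\tau]$. This is immediate where $U>0$. On $\{U=0\}$ the derivative of $\sqrt U$ vanishes almost everywhere, and we take $G$ independent of $C$.

Cut $[t_0,\tau]$ into intervals of length $\delta$. On each one, $(y(t+\delta)-y(t))/\delta$ is within $O(\delta)$ of $\conv W(y(t),\mathcal M)$. It is therefore within $O(\delta)$ of a convex combination of three vectors $W(y(t),\nu)$ with $\nu$ simple. Use these three laws in turn, for the corresponding fractions of the interval. This defines a piecewise constant control $\nu_t$ with local error $O(\delta^2)$. By Gr\"onwall's inequality, the solution of $\dot{\tilde y}=W(\tilde y,\nu_t)$ with $\tilde y(t_0)=y(t_0)$ stays within $O(\delta)$ of $y$. Fix $\delta$ so small that $\log(\tilde y_1(\tau)^2+\tilde y_2(\tau))>\tau\Lambda(\tau)-\epsilon/2$, and let $\tilde y=y$ on $[0,t_0]$.

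Let $\mathsf c_t$ be the step function of $\nu_t$, with $\mathsf c_t=0$ outside $[t_0,\tau]$. The schedule is
\[
c_i^{(k)}=n^{-1/2}\,\mathsf c_{kh}\big(\ip{\vg_i}{\ve_0}\big).
\]
Only finitely many step functions occur. By Assumption~\ref{ass}(ii), for large $n$ each $\vc^{(k)}$ has at most $\beta m$ nonzero entries, whatever $\ve_0$ is.

Write $\ve_k=u_k\ve_0+\vw_k$ with $\vw_k\perp\ve_0$, and let $y_k=(u_k,\|\vw_k\|^2)$. By Assumption~\ref{ass}(ii), the empirical law of $(\ip{\vg_i}{\ve_0},\ip{\vg_i}{\vw})$ approaches that of two independent Gaussians, uniformly over bounded $\vw\perp\ve_0$. So~\eqref{eq:drift} and Lemma~\ref{lem:closed} give
\[
\E_k\Delta y_k=h\big(W(y_k,\nu_{kh})+o(1)\big),\qquad \E_k|\Delta y_k|^2=O(h^2),
\]
uniformly for $y_k$ in compact subsets of $\{S>0\}$. Before time $t_0$ the same estimates hold up to $S=0$, with the smooth field $\kappa_0(-u,u^2-S)$. Apply Doob's and Gr\"onwall's inequalities up to the exit time from a neighborhood of $\tilde y$. They show that $y_{k_n}\to\tilde y(\tau)$ in probability, uniformly in $\ve_0$.
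\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We prove part (c) first, since the other parts use it.

\begin{proof}[Proof of (c) as $\tau\to0$]
If $(X,Z,C,\chi)$ is admissible at $(U,S)$, then $(X+Z,0,C,\chi)$ is admissible at $(U+S,0)$ with the same value of $f_1+f_2$. Hence $\Lambda(\tau)\le\Lambda(0)$.

Conversely, take a law at $(1,0)$ that attains $\Lambda(0)$. Its threshold $Q$ is positive by~\eqref{eq:Q}. On $\{C\ne0\}$, change $C$ so that $R$ becomes $(1-\epsilon)R$ where $\chi=1$, and $\infty$ where $\chi=0$. The velocity changes by $O(\epsilon)$, and now $\chi=\mathbf 1\{|R|<Q\}$ almost surely. Any other $\chi'$ satisfying (A3) obeys $\chi'\ge\chi$ or $\chi'\le\chi$, and has the same mean, so $\chi'=\chi$.

Let $\nu$ be the modified law of $(X,C)$. By this uniqueness and Lemma~\ref{lem:closed}, $2uW_1+W_2\ge\Lambda(0)-O(\epsilon)$ at all $(u,S,\nu)$ with $S>0$ and $(u,S)$ near $(1,0)$. Follow the clean trajectory for time $\tau^2$, and then follow $\dot y=W(y,\nu)$. For small $\tau$ this solution stays near $(1,0)$, and it keeps $S>0$ by~\eqref{eq:Fbounds}. Hence $\liminf_{\tau\to0}\Lambda(\tau)\ge\Lambda(0)-O(\epsilon)$.
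\end{proof}

\begin{proof}[Proof of (c) as $\tau\to\infty$]
Along a trajectory, put $\theta=S/(U+S)$ and $\ell=\log(U+S)$. Then $(\dot\theta,\dot\ell)$ lies in the compact convex set
\[
\Gamma(\theta)=\big\{\big((1-\theta)f_2-\theta f_1,\ f_1+f_2\big):f\in F(1-\theta,\theta)\big\}.
\]
We have $(0,\gamma)\in\Gamma(\theta)$ exactly when $\gamma z\in F(z)$ for $z=(1-\theta,\theta)$.

Let $\gamma>\Lambda(\infty)$. Each $\Gamma(\theta)$ is disjoint from the ray $\{0\}\times[\gamma,\infty)$. By strict separation there is $\lambda\in\R$ with $p_2+\lambda p_1<\gamma$ for all $p\in\Gamma(\theta)$; a vertical separating line can be tilted, by compactness. Since $\Gamma$ is bounded and has a closed graph, the same $\lambda$ works near $\theta$. A partition of unity gives a continuous choice $\lambda(\theta)$ on $[0,1]$. The function $\ell+\int_0^\theta\lambda$ then has derivative less than $\gamma$. Therefore $\Lambda(\tau)\le\gamma+\max|\lambda|/\tau$.

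For the lower bound, let $\Lambda(\infty)z\in F(z)$ with $z=(1-\theta,\theta)$. If $\theta<1$, the clean trajectory reaches the ray through $z$ in finite time. We can then remain on that ray with $\dot\ell=\Lambda(\infty)$.

If $\theta=1$, some law admissible at $(0,1)$ has $\rho-2\alpha\ge\Lambda(\infty)$, where $\rho=\E\psi^2$ and $\alpha=\E\psi Z$. Split $Z$ into two independent Gaussians, both independent of $C$, and rescale. This gives a law admissible at any $(U,S)$, with velocity $(-2\alpha U,\ \rho(U+S)-2\alpha S)$. The trajectory of this linear field has $\dot\ell=\rho-2\alpha$. In both cases $\liminf_{\tau\to\infty}\Lambda(\tau)\ge\Lambda(\infty)$.
\end{proof}

\begin{proof}[Proof of (a)]
We divide the iterations into blocks.
\begin{itemize}
\item If $0<\tau<\infty$, the blocks are the adversary's periods.
\item If $\tau=\infty$, use (c) to choose a finite $\tau_0>0$ with $\Lambda(\tau_0)<\gamma$. Cut each period into blocks whose lengths $L$ satisfy $Lh=\tau_0+o(1)$.
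\item If $\tau=0$, each block is a single iteration.
\end{itemize}
Given the history at the start of a block, the corruption within the block is deterministic. Let $\ve$ and $\ve^+$ be the errors at the two ends of a block of length $L$, and condition on this history.

We claim that there is $\delta>0$ such that, for large $n$,
\[
\E\|\ve^+\|^2\le e^{\gamma Lh}\|\ve\|^2\qquad\text{whenever }\eta\le\delta\|\ve\| .
\]
Otherwise, after rescaling, there is a sequence of counterexamples with $n\to\infty$, $\|\ve\|=1$ and $\eta\to0$. For $\tau>0$ this contradicts Proposition~\ref{prop:upper}. For $\tau=0$, every limit point of the empirical law of $(\ip{\vg_i}{\ve},0,C_i,\chi_i)$ is admissible at $(1,0)$. Then~\eqref{eq:drift} gives $\E\|\ve^+\|^2\le1+h(\Lambda(0)+o(1))$, again a contradiction.

When $\eta>\delta\|\ve\|$, Lemma~\ref{lem:step} gives $\E\|\ve^+\|^2\le\|\ve\|^2+KLh\eta^2$. In both cases, therefore,
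\[
\E\|\ve^+\|^2\le e^{\gamma Lh}\|\ve\|^2+KLh\,\eta^2 .
\]
Iterate over the complete blocks, and apply Lemma~\ref{lem:step} to the last, incomplete one. This gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\tau=\infty$. By (c), $e^{t\Lambda(t)}/e^{\gamma t}\to\infty$ as $t\to\infty$. For any $K$, Proposition~\ref{prop:lower} with a large fixed $t$ contradicts~\eqref{eq:main} at $k=\lfloor t/h\rfloor$.

Let $\tau<\infty$. If $\tau>0$, put $\tau_0=\tau$ and $L=T$. If $\tau=0$, use (c) to choose $\tau_0>0$ with $\Lambda(\tau_0)>\gamma$, and let $L$ be a multiple of $T$ with $Lh\to\tau_0$. Every $L$ iterations, the adversary restarts the schedule of Proposition~\ref{prop:lower} from the current error. Let $\xi_j$ be the change in $\log\|\ve_k\|^2$ over the $j$th block.

By Lemma~\ref{lem:step}, one iteration changes $\|\ve_k\|$ by a factor $1+O(n^{-1/2})$, and $\E_k(\Delta\log\|\ve_k\|^2)^2\le Kh^2$. By Minkowski's inequality, the conditional second moment of $\xi_j$ given the past is bounded by a constant. Together with Proposition~\ref{prop:lower}, this shows that its conditional mean is at least $\tau_0\Lambda(\tau_0)-2\epsilon$ for large $n$. For small $\epsilon$ this exceeds $\gamma Lh$. The strong law for martingales gives the almost sure statement at the ends of blocks, and the one-iteration bound extends it to all $k$. Applying this statement with a slightly larger $\gamma$ rules out~\eqref{eq:main}, by Fatou's lemma.
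\end{proof}

\section{Numerical Bounds}\label{sec:numbers}

We now prove Theorem~\ref{thm:numbers}. The only numerical inputs are a few values of $\phi$ and $\Phi$. Let
\[
\bar\kappa(Q)=\frac{\kappa(Q)}{Q^2}=2\int_0^1x\cdot Qx\,\phi(Qx)\,dx,\qquad M_\beta=\E\big[|G|;|G|>\zeta_{1-\beta}\big]=2\phi(\zeta_{1-\beta}).
\]
The function $y\phi(y)$ is concave on $[0,\sqrt3]$, and hence so is $\bar\kappa$. Note that $\E[|G|;E]\le M_\beta$ for every event $E$ of probability at most $\beta$.

\subsection{Adaptive corruption}

\begin{proof}[Proof of Theorem~\ref{thm:numbers}(a)]
We place each corrupted residual at the threshold with the wrong sign, as in~\cite[Lemma 3]{BCC}, and we do so on the rows with the largest $|X|$. At $(1,0)$, let $Q=\zeta_{q-\beta}$. On $\{|X|>\zeta_{1-\beta}\}$ choose $C$ so that $R=-Q\operatorname{sign}X$, and put $C=0$ elsewhere. Let $\chi=1$ on this event and on $\{|X|\le Q\}$. This law is admissible, so
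\[
\Lambda(0)\ge Q^2\big(\beta+2M_\beta/Q-\bar\kappa(Q)\big).
\]
We have $\bar\kappa(4/3)<0.214$ and $0<\bar\kappa'(4/3)<0.008$. By concavity, $\bar\kappa<0.218$ on $(0,\sqrt3]$.

If $\beta\ge0.06$, then $Q\le\zeta_{0.88}<1.555$ and $M_\beta>0.136$, so $\beta+2M_\beta/Q>0.234$. If $q=3/4$ and $\beta\ge0.04$, then $Q\le\zeta_{0.71}<1.059$ and $M_\beta>0.0968$, so $\beta+2M_\beta/Q>0.222$.
\end{proof}

\subsection{Scheduled corruption}

Fix $Q$, let $Z\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $\phi_\sigma$ be its density. For $y\in\R$ put
\[
\psi_j(y)=\E\big[(y+Z)^j;|y+Z|\le Q\big]\quad(j=1,2),\qquad d(y)=2y\psi_1(y)-\psi_2(y).
\]
We set all three functions to zero at $\pm\infty$.

\begin{lemma}\label{lem:kernel}
For all real $y$,
\begin{gather*}
|\psi_1(y)|\le0.2\,Q^2/\sigma,\qquad y\psi_1(y)\le Q^2(0.133\,Q/\sigma+0.121),\\
\psi_2(y)\le0.162\,Q^3/\sigma+0.04\,\sigma^2,\qquad -\sigma^2\le d(y)\le Q^2(0.133\,Q/\sigma+0.242).
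\end{gather*}
If $Q\ge1.6\sigma$, then also $d(y)\le Q^2$.
\end{lemma}

\begin{proof}
By symmetry let $y\ge0$. Then
\[
0\le\psi_1(y)\le\int_0^Qr\,\phi_\sigma(r-y)\,dr,\qquad d(y)\le\int_0^Qr(2y-r)\,\phi_\sigma(r-y)\,dr .
\]
The bounds on $\psi_1$ and $y\psi_1$, and the first upper bound on $d$, follow from $\phi_\sigma\le\phi(0)/\sigma$ and $(y-r)\phi_\sigma(r-y)\le\phi(1)$. The identity $d(y)=\E[y^2-Z^2;|y+Z|\le Q]$ gives $d\ge-\sigma^2$.

For $\psi_2$ we use $\phi(r-y)+\phi(r+y)\le2\phi(\min\{r,1\})$ for $r\ge0$. When $r\le1$ this follows from $\cosh(ry)\le e^{y^2/2}$. When $r>1$, move the two points $y\pm r$ towards the origin until they are at distance $2$. After rescaling and integrating against $r^2$, we get
\[
\psi_2(y)\le\tfrac23\phi(1)\,Q^3/\sigma+\big(\kappa(1)-\tfrac23\phi(1)\big)\sigma^2 .
\]

Finally, if $y\le Q$ then $d(y)\le y^2\le Q^2$. If $y=Q+s\sigma$ with $s>0$, then $r(2y-r)\le Q^2+2Q\sigma s$ on $[0,Q]$. Hence $d(y)\le(Q^2+2Q\sigma s)(1-\Phi(s))\le Q^2/2+2\phi(0)Q\sigma$, which is at most $Q^2$ when $Q\ge1.6\sigma$.
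\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:numbers}(b)]
Let $q=3/4$, $\beta=1/8$ and $U+S=1$. We show that every admissible velocity satisfies
\begin{equation}\label{eq:three}
Uf_2-Sf_1>0\ \text{ if }S\le\tfrac14,\qquad f_1<0\ \text{ if }\tfrac14\le S\le\tfrac12,\qquad f_1+f_2<0\ \text{ if }S\ge\tfrac12 .
\end{equation}
These inequalities pass to convex hulls. The first excludes $\gamma z\in F(z)$ altogether, and the other two exclude it for $\gamma\ge0$. So~\eqref{eq:three} implies $\Lambda(\infty)<0$.

The case $S=0$ follows from~\eqref{eq:Fbounds}, so let $\sigma=\sqrt S>0$. By~\eqref{eq:Q}, $Q\in[0.887,1.535]$. Also $M_{1/8}<0.246$. With $Y=X-C$, we have $f_1=-2\E X\psi_1(Y)$ and $f_2=\E d(Y)$. Since $X+Z$ is standard normal,
\[
\E X\psi_1(X)=U\kappa(Q),\qquad \E\psi_2(X)=\kappa(Q),\qquad \E d(X)=(U-S)\kappa(Q).
\]
Moreover, $Y=X$ outside an event of probability at most $1/8$. Hence
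\begin{align*}
-\tfrac12f_1&\ge U\kappa(Q)-\tfrac18\sup y\psi_1(y)-0.246\sqrt U\sup|\psi_1|,\\
f_2&\ge(U-S)\kappa(Q)-\tfrac18(\sup d+S),\\
f_1+f_2&\le-\kappa(Q)+\tfrac18(\sup\psi_2+\sup d)+0.492\sqrt U\sup|\psi_1| .
\end{align*}
Define
\begin{align*}
H&=\frac{0.133\,Q/\sigma+0.121}{8(1-\sigma^2)}+\frac{0.0492}{\sigma\sqrt{1-\sigma^2}},\\
I_1&=\tfrac18\big(1+\sigma^2/Q^2\big)+2\sigma^2H,\\
I_2&=\tfrac18\big(0.133\,Q/\sigma+0.242+\sigma^2/Q^2\big)+2\sigma^2H,\\
J&=\tfrac18\big(0.295\,Q/\sigma+0.242+0.04\,\sigma^2/Q^2\big)+0.0984\sqrt{1-\sigma^2}/\sigma .
\end{align*}
Lemma~\ref{lem:kernel} gives $f_1+f_2\le-Q^2(\bar\kappa-J)$. For $\sigma<1$ it also gives
\[
f_1\le-2UQ^2(\bar\kappa-H),\qquad Uf_2-Sf_1\ge UQ^2(\bar\kappa-I_2).
\]
When $\sigma\le1/4$, we may replace $I_2$ by $I_1$.

It remains to check that $\bar\kappa$ exceeds the relevant function in each range of $\sigma$. All four functions are convex in $Q$, and $\bar\kappa$ is concave, so the two extreme values of $Q$ suffice. As functions of $\sigma$, they behave as follows.
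\begin{itemize}
\item $\sigma^2H$ is a power series with nonnegative coefficients, so $I_1$ is increasing and $I_2$ is convex.
\item $H$ is a sum of log-convex functions, so it is convex.
\item $J$ is decreasing on $(0,1]$, because $0.295\,Q^3>0.08$.
\end{itemize}
The check therefore reduces to the following values, rounded up.
\begin{center}
\begin{tabular}{c|c|c|c}
range of $\sigma$ & quantity & $Q=0.887$ & $Q=1.535$\\ \hline
$(0,1/4]$ & $I_1$ at $\sigma=1/4$ & $0.171$ & $0.170$\\
$[1/4,1/2]$ & $I_2$ at $\sigma=1/4$ & $0.135$ & $0.177$\\
 & $I_2$ at $\sigma=1/2$ & $0.1861$ & $0.196$\\
$[1/2,1/\sqrt2]$ & $H$ at $\sigma=1/2$ & $0.174$ & $0.202$\\
 & $H$ at $\sigma=1/\sqrt2$ & $0.171$ & $0.201$\\
$[1/\sqrt2,1]$ & $J$ at $\sigma=1/\sqrt2$ & $0.179$ & $0.210$
\end{tabular}
\end{center}
Since $\bar\kappa(0.887)>0.187$ and $\bar\kappa(1.535)>0.211$, this proves~\eqref{eq:three}.
\end{proof}

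\section{Conclusion}\label{sec:conclusion}

On tall Gaussian systems, the worst-case rate of QRK under time-varying corruption is determined by how often the adversary sees the iterate, measured on the scale of $n$ iterations. At $q=3/4$, hiding the iterates and the sampled rows for a large multiple of $n$ iterations raises the tolerable fraction from at most $4\%$ to at least $12.5\%$, with no change to the algorithm.

Several questions remain. The rate $\Lambda$ is exact but variational, and we have not located its zero in $\beta$; the level $1/8$ is a lower bound chosen so that it can be checked by hand. Our compactness arguments give no explicit value for $K$ or for how large $n$ must be. Finally, a schedule can alternate quickly between corruption vectors, which is the source of the convex hull in Definition~\ref{def:F}. We do not know whether this lets a schedule defeat QRK at a strictly smaller $\beta$ than any single static vector.

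\end{document}
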